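# Dimension-Free Iteration Bounds for Long-Step Algorithms When a Fraction of the Optimality Conditions Is Waived

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the second order term of primal-dual path-following algorithms without any probabilistic assumption. Take a linear program with $n$ variables and a strictly feasible pair whose smallest complementarity product is at least $2^{-L}$ times the average. We show that $O(nL^2/k)$ Newton steps give a pair which satisfies all equality constraints and which, outside at most $k$ indices chosen by the algorithm, is positive and has its gap reduced by the factor $2^{-L}$. At the exceptional indices, both sign conditions and complementarity may fail. For $k=\delta n$ the bound is $O(L^2/\delta)$, whatever the dimension. We also prove that this trade-off is nearly optimal at fixed accuracy. For $\sqrt n\le k\le 2^{-21}n$, every deterministic algorithm that learns about the constraints only through Newton systems needs $\Omega(n/(k\log(n/k)))$ of them in the worst case. The upper bound extends to semidefinite programming, with changes of rank $k$ in place of the exceptional indices.

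**Key words:** linear programming, long-step algorithms, shifted constraints, lower bounds.

## 1 Introduction

Let $A\in R^{m\times n}$ have rank $m$. Our problems are

$$
\text{(P)}\quad \text{minimize } c^Tx \quad\text{subject to } Ax=b,\ x\ge 0,
$$

$$
\text{(D)}\quad \text{maximize } b^Ty \quad\text{subject to } A^Ty+s=c,\ s\ge 0.
$$

A pair $(x,s)>0$ that satisfies the equations for some $y$ is *strictly feasible*. We write $e$ for the all-ones vector, $X$ for $\mathrm{diag}(x)$ (and similarly for other vectors), and $\|\cdot\|$ for the Euclidean norm.

Short-step methods reduce the gap $x^Ts$ by a factor $2^{-L}$ in $O(\sqrt n L)$ iterations (Renegar [17], Kojima, Mizuno and Yoshise [9], Monteiro and Adler [13]). Lee and Sidford [10] replaced $n$ by $m$, up to logarithmic factors. The classical long-step method [8] uses the wide neighborhood

$$
\mathcal N_\infty^-(\beta)=\{(x,s)\text{ strictly feasible}: Xs\ge(1-\beta)(x^Ts/n)e\}
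$$

and has the weaker bound $O(nL)$. Jiang, Kyng and Zöcklein [7] recently gave a long-step method with logarithmically many outer iterations, but each of them solves a nonlinear equation by about $n^2$ coordinate steps.

Mizuno, Todd and Ye [12] traced the factor $n$ in the long-step bound to the second order term $Pq=\Delta X\Delta s$ of the Newton step. One component of this vector can be negative and of order $n$ times the average product $x^Ts/n$. For a random subspace, they showed that $n$ can be replaced by $\log n$. Treating the subspace as newly random at every iteration, they obtained an "anticipated" bound of $O(\log(n)L)$ iterations. As they point out, that last step is a heuristic. Rigorous results such as Ye's $O(\sqrt n\log n)$ bound [19] require a distribution on the data.

In this paper we ask how much of the anticipated behavior survives on every linear program. A component of $Pq$ can be large, but only a few can be large at once. This suggests counting the constraints that obstruct long steps. We call $(x,s)$ a **$(k,\varepsilon)$-solution** if $Ax=b$, $A^Ty+s=c$ for some $y$, and there is a set $J$ of at most $k$ indices such that

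$$
x_j\ge0,\quad s_j\ge0\quad(j\notin J),\qquad \sum_{j\notin J}x_js_j\le\varepsilon. \tag{1}
$$

For $k=0$ this is the usual notion of an $\varepsilon$-optimal pair. We prove three results.

- From a strictly feasible pair whose smallest product is at least $2^{-L}$ times the average, $144nL^2/k$ Newton steps give a $(k,\varepsilon)$-solution, where $\varepsilon$ is $2^{-L}$ times the initial gap (Theorem 3). For $k=\delta n$, neither the step size nor the iteration bound depends on $n$.
- At fixed accuracy the order $n/k$ is optimal, up to a factor $\log(n/k)$, when $\sqrt n\le k\le2^{-21}n$ and $m=\lfloor n/2\rfloor$. This holds among all deterministic algorithms that use $A$ only through Newton systems, with arbitrary scalings and right-hand sides (Theorem 5 and Corollary 9).
- The upper bound holds for semidefinite programs of order $n$, under the analogous assumption on the start, if the data may be changed by matrices of rank at most $k$ (Theorem 10).

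At fixed accuracy, then, the two bounds of [12] lie on the single curve $n/k$. The worst-case bound is the point $k\approx1$. The anticipated bound is the point $k\approx n/\log n$, where it holds for every instance.

The relaxation is a real one. Our output is $\varepsilon$-optimal for a program in which at most $k$ lower bounds and costs have been changed. We do not claim that it is close to an optimum of the original program, and we do not prove the anticipated bound for $k=0$. Also, (1) is of interest only when $k<\min\{m,n-m\}$, since otherwise a primal or dual basic solution yields such a pair. The lower bound does not cover randomized algorithms, and we do not know whether the factor $L^2$ is necessary.

Several ingredients have predecessors. Bounds are shifted in simplex codes (Gill, Murray, Saunders and Wright [5]), and Gondzio's correctors [6] single out the outlying products. The closest work is that of Mądry [11] and of Cohen, Mądry, Sankowski and Vladu [3]. They go below $\sqrt n$ iterations for unit-capacity flow problems by perturbing the instance on the arcs where the Newton step is large. Their iteration bounds remain polynomial in the dimension, and they undo the perturbation combinatorially. Cohen, Lee and Song [2] use the scarcity of fast-moving coordinates to make iterations cheaper. The lower bounds of Todd and Ye [18] and of Allamigeon, Benchimol, Gaubert and Joswig [1] constrain the iterates, whereas ours constrains only the information available. It uses a resisting oracle in the sense of Nemirovski and Yudin [15].

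## 2 A path-following algorithm with shifts

Let $L\ge1$ be an integer. We assume that a strictly feasible $(x^0,y^0,s^0)$ is known, with

$$
\min_j x_j^0s_j^0\ge2^{-L}\bar\mu,\qquad\text{where }\ \bar\mu=(x^0)^Ts^0/n. \tag{2}
$$

Every pair in $\mathcal N_\infty^-(1/2)$ qualifies. Fix a step size $\theta\in(0,1/4]$ and a centering parameter $\gamma\in[0,1/2]$.

The algorithm keeps a target value $\mu>0$, a pair $(x,s)>0$, and two shift vectors $\xi,\sigma\ge0$ such that

$$
A(x-\xi)=b,\qquad A^Ty+(s-\sigma)=c,\qquad Xs\ge\tfrac14\mu e. \tag{3}
$$

An iteration is specified by a right-hand side $f$ and a new target $\mu^+$.

**STEP$(f,\mu^+)$.** Solve

$$
S\Delta x+X\Delta s=f,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0, \tag{4}
$$

and put $(\hat x,\hat y,\hat s)=(x,y,s)+\theta(\Delta x,\Delta y,\Delta s)$. For each $j$ with $\hat x_j\hat s_j<\mu^+/4$, make a *shift*:

- if $\hat x_j/x_j\le\hat s_j/s_j$, raise $\hat x_j$ to $\mu^+/(2\hat s_j)$ and add the increase to $\xi_j$;
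- otherwise, raise $\hat s_j$ to $\mu^+/(2\hat x_j)$ and add the increase to $\sigma_j$.

The result is the new $(x,y,s)$, and $\mu:=\mu^+$.

**Algorithm 1** *Set $(x,y,s)=(x^0,y^0,s^0)$, $\xi=\sigma=0$, and $\mu=\mu^0:=\min\{\bar\mu,\ 2\min_jx_j^0s_j^0\}$;*

*(Phase I) while $\mu<\bar\mu$ do* STEP$(\mu e,\ (1+\theta)\mu)$;

*(Phase II) while $\mu>2^{-L}\bar\mu/3$ do* STEP$(\gamma\mu e-Xs,\ (1-\theta+\theta\gamma)\mu)$;

*return $(x-\xi,\ y,\ s-\sigma)$.*

Phase I is empty for a start in $\mathcal N_\infty^-(1/2)$. Phase II uses the direction of [8, 12].

In both phases $f\ge-Xs$, so

$$
\hat x_j/x_j+\hat s_j/s_j=2+\theta f_j/(x_js_j)\ge2-\theta>0 .
$$

The variable with the larger ratio is therefore positive. Hence each shift is well defined and is an increase, and both variables are positive at any index that is not shifted. So (3) is preserved.

To follow the products, put

$$
p=X^{-1/2}S^{1/2}\Delta x,\qquad q=X^{1/2}S^{-1/2}\Delta s,\qquad r=(XS)^{-1/2}f .
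$$

Then $p+q=r$ and $p^Tq=0$. Let $w=Xs/\mu$, and let $\hat w=\hat X\hat s/\mu^+$ be taken before the shifts. From (4),

$$
\hat w=\rho w+(1-\rho)e+\theta^2Pq/\mu^+, \tag{5}
$$

where $\rho=\mu/\mu^+$ in Phase I and $\rho=(1-\theta)\mu/\mu^+$ in Phase II. In either case $0<\rho\le1$. The shifts replace every component of $\hat w$ below $1/4$ by $1/2$.

## 3 Analysis of $Pq$

The longest step that stays in the wide neighborhood is governed by the most negative component of $Pq$. The number of shifts is governed by the $l_1$-norm of $Pq$ instead. Our first lemma bounds that norm by the calculation behind Lemma 1 of [12].

**Lemma 1** *Suppose that $w\ge e/4$ and, in Phase II, that $e^Tw\le3n$. Then $\|r\|^2\le4n\min\{\mu,\mu^+\}$, and*

$$
\theta^2Pq/\mu^+=g-h\quad\text{with}\quad g,h\ge0,\quad e^Tg\le\theta^2n,\quad e^Th\le\theta^2n .
$$

*Proof.* In Phase I we have $\|r\|^2=\mu\sum_j1/w_j\le4n\mu$ and $\mu\le\mu^+$. In Phase II we have $\gamma^2/w_j\le4\gamma^2\le2\gamma$, so

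$$
\|r\|^2=\mu\sum_j\left(\gamma^2/w_j-2\gamma+w_j\right)\le3n\mu\le4n\mu^+ .
$$

Take $g_j=\theta^2r_j^2/(4\mu^+)$ and $h_j=\theta^2(p_j-q_j)^2/(4\mu^+)$. Their difference is $\theta^2p_jq_j/\mu^+$. The bounds on the sums follow because $p^Tq\ge0$ gives $\|p-q\|\le\|r\|$. □

Bounding the shifts of each iteration separately would be too crude, since many products may already be near the threshold. However, a shift leaves its product well above the threshold, and the linear part of (5) cannot bring it back down. We can therefore charge the shifts to the accumulated second order terms. The matrices $B_t$ below equal $I$ until Section 6.

**Lemma 2** *Let $w^0\ge e/2$. For $t=0,\dots,N-1$, let*

$$
\hat w^t=\rho_tB_tw^t+(1-\rho_t)e+g^t-h^t,
$$

*where $\rho_t\in[0,1]$, $B_t$ is doubly stochastic, and $g^t,h^t\ge0$ each have sum at most $\eta$. Obtain $w^{t+1}$ by replacing every component of $\hat w^t$ below $1/4$ by $1/2$. Then there are at most $4N\eta$ replacements in all, and*

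$$
e^Tw^N\le n+\rho_0\cdots\rho_{N-1}\,e^Tw^0+N\eta .
$$

*Proof.* Define

$$
\Phi(w)=\sum_j\max\{\tfrac12-w_j,0\},\qquad\Psi(w)=\sum_j\max\{w_j,\tfrac12\}.
$$

Both functions are convex and symmetric, so multiplication by $B_t$ increases neither. Since $\Phi(e)=0$ and $\Psi(e)=n$, convexity gives

$$
\Phi(\hat w^t)\le\Phi(w^t)+\eta,\qquad\Psi(\hat w^t)-n\le\rho_t\,(\Psi(w^t)-n)+\eta .
$$

A replacement lowers $\Phi$ by more than $1/4$. As $\Phi(w^0)=0$ and $\Phi\ge0$, the first claim follows.

A replacement does not change $\Psi$. The second claim follows by iterating the inequality for $\Psi$, using $\Psi(w^0)=e^Tw^0$ and $e^Tw^N\le\Psi(w^N)$. □

## 4 A bound that does not depend on the dimension

We can now bound the iterations and the shifts together.

**Theorem 3** *Assume (2). Let $0<k\le n$, $\gamma\in[0,1/2]$, and $\theta=k/(24nL)$. Then Algorithm 1 stops after at most $144\,nL^2/k$ iterations and makes at most $k$ shifts. Its output is a $(k,\varepsilon)$-solution with $\varepsilon=2^{-L}(x^0)^Ts^0$.*

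*Proof.* The sequence of targets is fixed in advance. By (2), $\bar\mu/\mu^0\le2^{L-1}$. Since $(1+\theta)^{1/\theta}\ge2$, Phase I has at most $(L-1)/\theta+1$ iterations, and it ends with $\bar\mu\le\mu\le\frac43\bar\mu$.

Phase II must divide $\mu$ by at most $2^{L+2}$, and each iteration multiplies $\mu$ by at most $\exp(-\theta/2)$. So it has at most $2(L+2)(\ln2)/\theta+1$ iterations. The total number $N$ of iterations satisfies

$$
N\le6L/\theta=144\,nL^2/k,\qquad N\theta^2n\le6\theta nL=k/4. \tag{6}
$$

We show by induction that Lemma 1 applies at every iteration. The condition $w\ge e/4$ is part of (3), which settles Phase I. Consider an iteration of Phase II. By (5) and the induction hypothesis, the earlier iterations satisfy the assumptions of Lemma 2 with $\eta=\theta^2n$. The product of the $\rho_t$ over Phase I is at most $\mu^0/\bar\mu$, and $e^Tw^0=n\bar\mu/\mu^0$. Lemma 2 and (6) give

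$$
e^Tw\le2n+N\theta^2n\le3n,
$$

as required.

The same estimate holds at termination, so $x^Ts\le3n\mu\le\varepsilon$. By Lemma 2 and (6), there are at most $4N\theta^2n\le k$ shifts. Let $J$ be the set of shifted indices. By (3), the output satisfies the equality constraints. Outside $J$ it agrees with the positive pair $(x,s)$, which proves (1). □

The proof shows that the returned primal point is $\varepsilon$-optimal for

$$
\text{minimize }(c+\sigma)^Tx\quad\text{subject to } Ax=b,\ x\ge-\xi,
$$

where $\xi,\sigma\ge0$ have at most $k$ nonzero components between them.

For $k<1$ no shift occurs. With $\gamma=0$ we then recover the $O(nL^2)$ bound of Monteiro, Adler and Resende [14] for primal-dual affine scaling. The proof uses only $p^Tq\ge0$, so it also covers monotone linear complementarity problems, and hence convex quadratic programs.

Each system (4) can be solved in arithmetic depth $O(\log^2n)$ with polynomially many processors (Csanky [4]). This gives a parallel bound.

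**Corollary 4** *Assume (2), and let $0<\delta\le1$. With exact real arithmetic and comparisons, a $(\delta n,\ 2^{-L}(x^0)^Ts^0)$-solution can be computed in depth $O(\delta^{-1}L^2\log^2n)$ by a number of processors polynomial in $n$.*

## 5 A lower bound for all deterministic Newton methods

Algorithm 1 uses no momentum, correctors or weights, and it only raises variables. We now show that at fixed accuracy such devices cannot gain more than a logarithmic factor when $k\ge\sqrt n$.

Take $x^0=s^0=e$, and let $U$ be the null space of $A$. The equality constraints then read $x\in e+U$ and $s\in e+U^\perp$. A *Newton method* knows $m$ and $n$, but learns about $U$ only by queries. A query consists of a positive diagonal matrix $D=\mathrm{diag}(d)$ and a vector $r$. The answer is the unique pair satisfying

$$
D^{-1}\Delta x+D\Delta s=r,\qquad\Delta x\in U,\quad\Delta s\in U^\perp. \tag{7}
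$$

Queries may depend on all earlier answers, and computation between queries is unrestricted. System (4) is one query. So is the system for any other diagonally scaled direction, corrector or higher order term. We omit $\Delta y$, which only expresses $\Delta s$ in a basis of $U^\perp$. Symbols introduced below are used in this section only.

**Theorem 5** *Let $T\ge2$ and $k\ge0$ be integers such that*

$$
2^{14}\,T\max\{k,T\}\log_2(8T)\le n, \tag{8}
$$

*and let $T\le m\le n-T$. Then no deterministic Newton method finds a $(k,n/6)$-solution within $T-2$ queries for every subspace $U$ of dimension $n-m$.*

Increasing $k$ only makes the task easier, so we assume $k\ge T$. We construct $U$ while the method runs. Each new direction will carry large components of both signs on a fresh set of indices, and all later directions on the same side will vanish there. The proof needs three lemmas. The first shows that this vanishing can be arranged.

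**Lemma 6** *Let $\mathcal U$ and $\mathcal V$ be orthogonal subspaces of $R^n$, and let $\Theta$ be diagonal with entries in $[0,1]$. Every $r$ can be written as $r=u+v+\bar r$ with*

$$
u\in\mathcal U,\quad v\in\mathcal V,\quad\Theta\bar r\perp\mathcal V,\quad(I-\Theta)\bar r\perp\mathcal U .
$$

*Proof.* We need $(u,v)\in\mathcal U\times\mathcal V$ such that, for all $(u',v')\in\mathcal U\times\mathcal V$,

$$
u'^T(I-\Theta)(u+v)+v'^T\Theta(u+v)=u'^T(I-\Theta)r+v'^T\Theta r .
$$

This linear system is solvable provided the right side vanishes at each $(u',v')$ for which the left side vanishes identically in $(u,v)$. For such a pair, take $(u,v)=(u',v')$ and use $u'^Tv'=0$. This gives

$$
u'^T(I-\Theta)u'+v'^T\Theta v'=0 .
$$

Hence $(I-\Theta)u'=0$ and $\Theta v'=0$, and the right side is zero. □

The second lemma supplies the large components. Put

$$
\ell=\lceil\log_2(2T)\rceil+1,\qquad h_i=\lceil4k/2^i\rceil\quad(0\le i<\ell),\qquad K=\sum_{i<\ell}(4h_i+32T).
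$$

Here $2\le\ell\le\log_2(8T)$. Since $2^i<4T\le4k$, we have $h_i\le8k/2^i$. Thus $K\le64k+32T\ell\le64k\ell$, and (8) yields

$$
2KT\le n/128. \tag{9}
$$

**Lemma 7** *Let $W\subset R^K$ be a subspace of dimension at most $2T$. There is a vector $z\perp W$ with $\|z\|^2\le n/2$ and the following property. For every $\alpha\in[1/(2T),1]$, more than $2k\alpha$ components of $z$ are at least $8\sqrt{T/\alpha}$, and more than $2k\alpha$ are at most $-8\sqrt{T/\alpha}$.*

*Proof.* Divide the indices into blocks of sizes $M_i=4h_i+32T$. On block $i$, let $\Pi$ be the orthogonal projector onto the space of restrictions of vectors of $W$ to that block. Let $\zeta$ be a uniformly random arrangement of $2h_i$ entries $2$, $2h_i$ entries $-2$, and zeros. Then

$$
E\,\zeta\zeta^T=\frac{16h_i}{M_i-1}\Big(I-\frac{ee^T}{M_i}\Big),\qquad\text{so}\qquad E\|\Pi\zeta\|^2\le\frac{32Th_i}{M_i-1}\le h_i .
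$$

Fix $\zeta$ with $\|\Pi\zeta\|^2\le h_i$, and put $z^i=\zeta-\Pi\zeta$. At most $h_i$ components of $\Pi\zeta$ exceed $1$ in absolute value. So $z^i$ has at least $h_i$ components $\ge1$ and at least $h_i$ components $\le-1$. Also $\|z^i\|^2\le16h_i$.

Let $z$ equal $8\sqrt{2^iT}\,z^i$ on block $i$. Then $z\perp W$, and by (8),

$$
\|z\|^2\le\sum_{i<\ell}2^{10}\,T\,2^ih_i\le2^{13}kT\ell\le n/2 .
$$

Given $\alpha$, let $i\ge0$ be least with $2^{-i}\le\alpha$. Then $i<\ell$ and $2^{-i}>\alpha/2$. Therefore $h_i>2k\alpha$ and $8\sqrt{2^iT}\ge8\sqrt{T/\alpha}$, so block $i$ contains the required components. □

**The adversary.** We answer up to $T$ queries. After $t$ of them we hold orthogonal subspaces

$$
U_t=\mathrm{span}\{f^1,\dots,f^t\},\qquad V_t=\mathrm{span}\{g^1,\dots,g^t\},
$$

which contain all the answers $\Delta x$ and $\Delta s$, respectively. We also hold a partition of the indices into $I_P$, $I_D$ and $F$. Initially both subspaces are zero and $F$ contains every index.

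Let $(D,r)$ be query $t$. Let $\Theta$ have entries $0$ on $I_P$, $1$ on $I_D$, and $1/2$ on $F$. Apply Lemma 6 with $\mathcal U=D^{-1}U_{t-1}$ and $\mathcal V=DV_{t-1}$ to obtain $r=u+v+\bar r$. Write $\bar r_F$ for $\bar r$ with the components outside $F$ set to zero.

If $\bar r_F=0$, call the round *idle*. Put $p=\Theta\bar r$, $q=(I-\Theta)\bar r$, $f^t=Dp$ and $g^t=D^{-1}q$, and keep the partition.

Otherwise call the round *active*, and proceed as follows.

1. Write $\bar r_F/2=\kappa\eta^t$ with $\kappa>0$ and $\|\eta^t\|^2=n$.
2. Let $H_t$ be the set of $j\in F$ with $\sum_{\tau\le t}(\eta_j^\tau)^2>4T$. All such sums run over active rounds.
3. In $F\setminus H_t$, let $C_t$ consist of $K$ indices with the largest $d_j$, and let $C_t'$ consist of $K$ other indices with the smallest $d_j$.
4. Apply Lemma 7 on $C_t$ and on $C_t'$, taking for $W$ the restrictions of $\mathcal U+\mathcal V$. Join the two vectors, extend by zeros, and multiply by a factor at least $1$ to obtain $z^t\perp\mathcal U+\mathcal V$ with $\|z^t\|^2=n$.
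5. Put $p=\Theta\bar r+\kappa z^t$ and $q=(I-\Theta)\bar r-\kappa z^t$, and set
$$
f^t=\frac{Dp}{\kappa\min_{j\in C_t}d_j},\qquad g^t=\frac{\max_{j\in C_t'}d_j}{\kappa}\,D^{-1}q .
$$
6. Move $C_t\cup H_t$ from $F$ to $I_P$, and move $C_t'$ from $F$ to $I_D$.

Since $\sum_t\|\eta^t\|^2\le Tn$, the sets $H_t$ contain at most $n/4$ indices altogether. By (9), step 3 is always possible, and at all times

$$
|F|\ge n-n/4-n/128. \tag{10}
$$

In either kind of round, $p+q=\bar r$, $p\perp\mathcal V$ and $q\perp\mathcal U$. Moreover $p^Tq=0$. Indeed, $p_jq_j=0$ outside $F$, and in an active round the sum over $F$ is $\kappa^2(\|\eta^t\|^2-\|z^t\|^2)=0$. Thus $U_t\perp V_t$. We answer

$$
\Delta x=D(u+p)\in U_t,\qquad\Delta s=D^{-1}(v+q)\in V_t .
$$

By the uniqueness in (7), the first $t$ answers are correct for every $U$ with $U_t\subset U\subset V_t^\perp$. Such a subspace of dimension $n-m$ exists because $T\le m\le n-T$.

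**Lemma 8** *Let $U_*$, $V_*$ and $F$ be the subspaces and the index set after at most $T$ rounds. If $x\in e+U_*$ has at most $k$ negative components, then $x_j\ge1/2$ for all $j\in F$. The same holds for $s\in e+V_*$.*

*Proof.* Write $x=e+\sum_ta_tf^t$. The vector $f^t$ of an idle round is supported on $I_D$, which meets neither the final $F$ nor any $C_\tau$. We examine only these latter indices, so we may ignore the idle rounds. Let $a$ be the vector of coefficients of the active rounds.

Suppose that $j$ is still in $F$ after the active round $t$. Then $z_j^t=0$ and $d_j\le\min_{i\in C_t}d_i$, so $|f_j^t|\le|\eta_j^t|$. The same is true for the earlier active rounds, and $j\notin H_t$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_{\tau\le t}a_\tau f_j^\tau\Big|\le2\sqrt T\,\|a\|. \tag{11}
$$

It is therefore enough to show that $4\sqrt T\|a\|\le1$. Suppose not. We shall find more than $k$ negative components of $x$.

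Put $\alpha_t=a_t^2/\|a\|^2$, and consider a round with $\alpha_t\ge1/(2T)$. By Lemma 7, more than $2k\alpha_t$ indices $j\in C_t$ satisfy

$$
a_tz_j^t\le-8\sqrt T\,\|a\| .
$$

For such an index, $f_j^t=\lambda_j(\eta_j^t+z_j^t)$ with $\lambda_j\ge1$. Also $|\eta_j^t|\le2\sqrt T$, because $j\notin H_t$. Hence $a_tf_j^t\le-6\sqrt T\|a\|$.

The earlier rounds contribute at most $2\sqrt T\|a\|$ to $x_j$, by (11). The later rounds contribute nothing, since by then $j\in I_P$. Thus

$$
x_j\le1-4\sqrt T\|a\|<0 .
$$

The sets $C_t$ are disjoint, and the $\alpha_t$ that are at least $1/(2T)$ sum to at least $1/2$. So $x$ has more than $k$ negative components, a contradiction.

For $s$, replace $f^t$, $C_t$, $d_j$ and $z^t$ by $g^t$, $C_t'$, $1/d_j$ and $-z^t$, and interchange $I_P$ and $I_D$. □

*Proof of Theorem 5.* Suppose such a method exists, and run it against the adversary. The answers are at every stage those of an actual instance, so the method stops within $T-2$ queries with some output $(x,s)$. Give the adversary the two further queries $(I,x-e)$ and $(I,s-e)$. Then fix a subspace $U$ of dimension $n-m$ that is consistent with all the answers.

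On this instance the output is a $(k,n/6)$-solution, with some exceptional set $J$. In particular $x-e\in U$ and $s-e\in U^\perp$, so the last two answers were $(x-e,0)$ and $(0,s-e)$. It follows that $x\in e+U_*$ and $s\in e+V_*$.

By Lemma 8, $x_js_j\ge1/4$ on $F$. Using (10) and $k\le n/128$, we obtain

$$
\sum_{j\notin J}x_js_j\ge\frac{|F|-k}{4}\ge\frac{47n}{256}>\frac n6,
$$

which contradicts (1). □

**Corollary 9** *Let $m=\lfloor n/2\rfloor$, and let $k$ be an integer with $\sqrt n\le k\le2^{-21}n$. Let $N^*$ be the least worst-case number of queries with which a deterministic Newton method finds a $(k,n/6)$-solution from $x^0=s^0=e$. Then*

$$
N^*=O(n/k)\qquad\text{and}\qquad N^*=\Omega\!\left(\frac{n}{k\log(n/k)}\right).
$$

*Proof.* The upper bound is Theorem 3 with $L=3$. For the lower bound, take $T=\lfloor2^{-14}(n/k)/\log_2(n/k)\rfloor$. Then $4\le T\le k$ and $8T\le n/k$, so (8) holds and $N^*>T-2\ge T/2$. □

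## 6 A semidefinite version

For matrices, the counterpart of changing a few components is a change of low rank. Let $\mathcal L$ be a subspace of the real symmetric matrices of order $n$, with the trace inner product. In this section $X$, $S$, $P$ and $Q$ denote general symmetric matrices. Given $X^0,S^0\succ0$, the semidefinite problem asks for positive semidefinite $X\in X^0+\mathcal L$ and $S\in S^0+\mathcal L^\perp$ with $\mathrm{tr}(XS)=0$.

We use the scaling of Nesterov and Todd [16]. For $X,S\succ0$ there is a nonsingular $G$ such that

$$
G^{-1}XG^{-T}=G^TSG=V
$$

is positive diagonal. The diagonal entries of $V^2$ are the eigenvalues of $XS$. A Newton system splits a given symmetric $R$ as $P+Q$, with $P\in G^{-1}\mathcal LG^{-T}$ and $Q\in G^T\mathcal L^\perp G$. These two subspaces are orthogonal complements.

**Theorem 10** *Let $0<k\le n$, let $L\ge1$ be an integer, and suppose that $\lambda_{\min}(X^0S^0)\ge2^{-L}\,\mathrm{tr}(X^0S^0)/n$. With at most $720\,nL^2/k$ Newton systems, together with exact spectral decompositions, one can find $X,S\succ0$ and symmetric $\Xi,\Sigma$, each of rank at most $k$, such that*

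$$
X-\Xi\in X^0+\mathcal L,\qquad S-\Sigma\in S^0+\mathcal L^\perp,\qquad\mathrm{tr}(XS)\le2^{-L}\,\mathrm{tr}(X^0S^0).
$$

*Proof.* Let $\theta=k/(120nL)$. We follow the schedule of Algorithm 1, with the eigenvalues of $XS$ in place of the products $x_js_j$. As before there are $N\le6L/\theta$ iterations. Let $w$ be the diagonal of $V^2/\mu$. Take $R=\mu V^{-1}$ in Phase I and $R=\gamma\mu V^{-1}-V$ in Phase II.

Assume for the moment the hypotheses of Lemma 1. Its calculation gives $\|R\|_F^2\le4n\min\{\mu,\mu^+\}$, where $\|\cdot\|_F$ is the Frobenius norm. In scaled form, the Newton step leads to $(W+Z,\ W-Z)$, where

$$
W=V+\tfrac\theta2R\succeq(1-\tfrac\theta2)V\succ\tfrac14\sqrt\mu\,I,\qquad Z=\tfrac\theta2(P-Q).
$$

Since $P$ and $Q$ are orthogonal, $\|Z\|_F^2\le\theta^2n\min\{\mu,\mu^+\}$.

We modify this pair twice. First, let $Z'$ be $Z$ with every eigenvalue of absolute value above $\sqrt\mu/4$ replaced by zero, and pass to $(W+Z',\ W-Z')$. Both matrices are positive definite, and $\mathrm{rank}(Z-Z')\le16\theta^2n$.

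The product $(W+Z')(W-Z')$ has positive real eigenvalues, so some real orthogonal matrix $O$ brings it to triangular form. The symmetric part of the product is $W^2-Z'^2$. Its eigenvalues are therefore the diagonal entries of $O^T(W^2-Z'^2)O$. Let $\hat w$ list them, divided by $\mu^+$. Since $W^2=V^2+\theta VR+\theta^2R^2/4$, we obtain

$$
\hat w=\rho Bw+(1-\rho)e+g-h .
$$

Here $\rho$ is as in (5), and the matrix $B_{ji}=O_{ij}^2$ is doubly stochastic. The vectors $g$ and $h$ are the diagonals of $\theta^2O^TR^2O/(4\mu^+)$ and $O^TZ'^2O/\mu^+$. Both are nonnegative and have sum at most $\theta^2n$.

Second, rescale the new pair so that both matrices equal $\mathrm{diag}(\mu^+\hat w)^{1/2}$. For each $j$ with $\hat w_j<1/4$, raise the $j$th diagonal entry of the primal matrix until the product of the two entries is $\mu^+/2$. Each such change has rank one.

The vectors $w$ now evolve exactly as in Lemma 2, with $\eta=\theta^2n$. The induction in the proof of Theorem 3 therefore shows that the hypotheses of Lemma 1 hold throughout. It also bounds the final gap, and shows that at most $4N\theta^2n$ entries are raised.

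Let $\Xi$ and $\Sigma$ be the sums of all modifications in the original coordinates. Congruence preserves rank, so each has rank at most

$$
16N\theta^2n+4N\theta^2n\le120\,\theta nL=k. \qquad\square
$$

In particular, $X-\Xi$ and $S-\Sigma$ satisfy the original linear constraints, and each has at most $k$ nonpositive eigenvalues. For $k=\delta n$ the bound on the number of Newton systems depends neither on the order of the matrices nor on the number of constraints.
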